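\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\IR{\mathbb{R}}
\def\cR{{\cal R}}
\def\bx{{\bf x}}

\begin{document}

\title{Critical sample sizes for the Kanatani-Cramer-Rao bound
in the radial model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov and Lesort proved the Kanatani-Cramer-Rao (KCR) lower bound for the radial functional model of curve fitting, with the sample size $n$ fixed and the noise level $\sigma\to0$. We determine how fast $n$ may grow before the bound fails. We treat analytic families of closed convex curves of positive curvature, sampled along their whole length, and measure accuracy by the local minimax risk. For circles of radius $R$ the critical sample size is $e^{R^2/\sigma^2}$. For nondegenerate families of curves of nonconstant width it is an explicit power of $\sigma$ times $e^{2r^2/(3\sigma^2)}$, where $r$ is the smallest radius of curvature. Further critical sizes may follow; ellipses have three. For these families, and for the center of a circle, we find the order of the risk as $\sigma\to0$ and $n\to\infty$ at any relative speed. Below and between the critical sizes we also find the exact constant.
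\end{abstract}

\section{Introduction}

Suppose that $n$ points are observed near a curve $\Gamma_\Theta$ with equation $P(x,y;\Theta)=0$, and that $\Theta\in\IR^k$ is to be estimated. In a {\em functional model} the observations are $\bx_i=\bar\bx_i+{\bf e}_i$, where the true points $\bar\bx_i\in\Gamma_\Theta$ are nonrandom and unknown and the errors are independent. Two error laws are standard \cite{BC86,CL04}:
\begin{itemize}
\item[] {\em Cartesian model}: ${\bf e}_i\sim{\cal N}(0,\sigma^2I)$.
\item[] {\em Radial model}: ${\bf e}_i$ is the unit normal to $\Gamma_\Theta$ at $\bar\bx_i$ multiplied by $\xi_i\sim{\cal N}(0,\sigma^2)$.
\end{itemize}
Fitting algorithms are judged against the KCR bound $\sigma^2{\cal D}_{\min}$, where
\begin{equation}
 {\cal D}_{\min}^{-1}=\sum_{i=1}^n
 \frac{\nabla_\Theta P(\bar\bx_i;\Theta)\,\nabla_\Theta P(\bar\bx_i;\Theta)^T}
 {\|\nabla_\bx P(\bar\bx_i;\Theta)\|^2}.
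\end{equation}
Kanatani \cite{Ka98} obtained it for unbiased estimates in the Cartesian model. Chernov and Lesort \cite{CL04} showed that in both models it bounds the leading term of the covariance of every smooth estimate that is exact on noiseless data. Their $n$ is fixed. In the error analyses of Amemiya and Fuller \cite{AF88} and of Al-Sharadqah and Chernov \cite{AC09}, which concern errors of Cartesian type, $n$ grows at most like a power of $1/\sigma$. Perpendicular noise is also used in manifold estimation \cite{GPVW12}, where it is bounded so that different normals do not meet.

In this paper we ask how far the radial case of the theorem of \cite{CL04} extends. In the Cartesian model the KCR bound holds, in the local minimax sense, however fast $n$ grows (Section~\ref{secL}). We show that in the radial model it holds for all estimates, smooth or not, up to an exponentially large sample size, and then fails by an unbounded factor.

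The reason is that the normals of a curve focus on its evolute. An observation occasionally travels that far, and such observations cluster sharply. As for a caustic in optics \cite{BU80}, their density has an inverse square root singularity along the evolute. In one dimension, a singularity $|x|^{\alpha}$ of a density, $-1<\alpha<0$, can be located with error $n^{-1/(1+\alpha)}$; see \cite[Chapter 6]{IK81} and \cite{Da06}. This accounts for the powers of $n$ that we find in very large samples.

Our subject is the transition between the two regimes. For small $\sigma$, nearly all observations that reach the evolute do so near the cusps closest to the curve. Some combinations of parameters move these cusps, while others only change their shape. The bound therefore fails for different combinations at different sample sizes, and between those sizes it is replaced by the KCR bound of a smaller family.

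Section~\ref{secT} states the results. Sections~\ref{secL} and~\ref{secU} prove the lower and the upper bounds, and Section~\ref{secE} treats ellipses. Two geometric lemmas are proved in the Appendix.

\section{Critical sample sizes}
\label{secT}

Let $u(\varphi)=(\cos\varphi,\sin\varphi)^T$, and let primes denote derivatives in $\varphi$. We describe a closed convex curve $\Gamma_\Theta$ by its support function $h(\varphi;\Theta)$. We assume that $h$ is real analytic in $(\varphi,\Theta)$ and that the radius of curvature $\rho=h+h''$ is positive. The point with outer normal $u$ is $\gamma=hu+h'u'$, and its center of curvature is
\begin{equation}
 e=\gamma-\rho u=h'u'-h''u,\qquad e'=-\rho'u.
 \label{evol}
\end{equation}
The radial model reads $\bx_i=\gamma(\varphi_i;\Theta)+\xi_iu(\varphi_i)$, with unknown angles $\varphi_i$.

Fix a smooth positive probability density $\mu$ on $\IR/2\pi\mathbb{Z}$. We call $\varphi_1,\ldots,\varphi_n$ an {\em admissible design} if the fraction of angles in each interval $I$ differs from $\int_I\mu$ by at most $n^{-1/3}$. Independent angles with density $\mu$ are admissible with probability tending to one.

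Fix $\Theta_0$; a function written without the argument $\Theta$ is taken at $\Theta_0$. Put
\begin{equation}
 v=\nabla_\Theta h,\qquad M=\int vv^T\mu\,d\varphi,\qquad
 r=\min\rho,\qquad p=e^{-r^2/(2\sigma^2)}.
\end{equation}
Let $U$ be the closed ball of radius $\sigma n^{-1/4}$ about $\Theta_0$. This radius is much larger than the KCR error $\sigma n^{-1/2}$. For $\lambda\in\IR^k$ the normalized {\em local minimax risk} is
\begin{equation}
 \cR(\lambda)=\frac n{\sigma^2}\,\inf_T\,\sup\,E\big(T-\la\lambda,\Theta\ra\big)^2.
\end{equation}
The supremum is over $\Theta\in U$ and admissible designs. The infimum is over all Borel functions of the data, which may depend on $n,\sigma,\mu$ and $\Theta_0$. Differentiating $P(\gamma;\Theta)=0$ gives $v=\pm\nabla_\Theta P/\|\nabla_\bx P\|$. Hence $n{\cal D}_{\min}\to M^{-1}$, and the KCR value of $\cR(\lambda)$ is $\lambda^TM^{-1}\lambda$. For a subspace $V$ with basis given by the columns of $Z$, put
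\begin{equation}
 {\cal K}_V(\lambda)=\lambda^TZ(Z^TMZ)^{-1}Z^T\lambda.
\end{equation}
This is the KCR value for the subfamily $\Theta\in\Theta_0+V$.

All limits are taken along arbitrary sequences with $\sigma\to0$ and $n\to\infty$. The positive constants $c,C$ do not depend on $n,\sigma$, the design, or $\Theta\in U$. We write $x\asymp y$ if eventually $cy\le x\le Cy$, and $x\ll y$ if $x/y\to0$.
\medskip

\noindent{\bf Theorem 1 (Circles)}. {\em Consider the family of circles with parameters $\Theta=(a,b,R)$, so that $r$ is the radius at $\Theta_0$. Let $N=e^{r^2/\sigma^2}$.

{\rm(a)} If $\lambda\ne0$ involves only the center, then $\cR(\lambda)\asymp\min\{1,N/n\}$.

{\rm(b)} For any $\lambda$, if $n\ll N$, then $\cR(\lambda)\to\lambda^TM^{-1}\lambda$. If $n\gg N$, then $\cR(\lambda)\to{\cal K}_V(\lambda)$, where $V$ is the $R$-axis.}
\medskip

For other curves we need the following condition.
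\medskip

\noindent{\bf Nondegeneracy assumption}. The width $h(\varphi)+h(\varphi+\pi)$ is not constant, and the $k$ components of $v'$ are linearly independent functions.
\medskip

The second requirement says that no variation of $\Theta$ displaces the whole curve by a constant distance along its normals, to first order.

Under this assumption $\rho$ equals $r$ at finitely many angles $\psi_l$. Let $2q_l$ be the order of the zero of $\rho-r$ at $\psi_l$. Give the vector $v^{(i)}(\psi_l)$, $i\ge1$, the {\em weight} $i/q_l$. By analyticity these vectors span $\IR^k$. List them by nondecreasing weight, and keep each one that is independent of its predecessors. This gives a basis $\lambda_1,\ldots,\lambda_k$ with weights $\nu_1\le\cdots\le\nu_k$. Define $N_0=1$ and
\begin{equation}
 N_j=\sigma^{-2(1+\nu_j)/3}\,e^{2r^2/(3\sigma^2)},\qquad
 V_j=\{z:\ \la\lambda_i,z\ra=0\ \text{ for all } i<j\}.
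\end{equation}

\noindent{\bf Theorem 2 (Nondegenerate families)}. {\em Under the nondegeneracy assumption the following holds for $1\le j\le k$.

{\rm(a)} If $\lambda$ is in the span of $\lambda_1,\ldots,\lambda_j$ but not in that of $\lambda_1,\ldots,\lambda_{j-1}$, then}
$$
 \cR(\lambda)\asymp\min\{1,(N_j/n)^3\}.
$$

{\em {\rm(b)} If $N_{j-1}\ll n\ll N_j$, then $\cR(\lambda)\to{\cal K}_{V_j}(\lambda)$ for every $\lambda$.}
\medskip

Since $V_1=\IR^k$, the KCR bound is valid and attained when $n\ll N_1$. By (a), it fails for $\lambda_1$ once $n$ exceeds a constant multiple of $N_1$.

We prove the two theorems together. For circles, let $m=1$ and $\|z\|_\sigma=\sigma^{-1}(z_1^2+z_2^2)^{1/2}$, which is a norm on the space of centers. For nondegenerate families, let $m=2$ and
$$
 \|z\|_\sigma=\max_j\sigma^{\nu_j}|\la\lambda_j,z\ra|,\qquad s_l=\sigma^{1/q_l}.
$$
The critical sizes enter through the identities
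\begin{equation}
 \frac{\sigma}{np}=\frac\sigma{\sqrt n}\Big(\frac Nn\Big)^{1/2},\qquad
 \frac{\sigma^{-\nu_j}}{(np)^2}=\frac\sigma{\sqrt n}\Big(\frac{N_j}n\Big)^{3/2}.
 \label{ident}
\end{equation}

\noindent{\bf Lemma 1}. {\em For a nondegenerate family and small $\sigma$,
$$
 s_l\,|\la v'(\psi_l+s_ly),z\ra|\le C(1+|y|)^{C}\|z\|_\sigma
$$
for all $l,y,z$. For every $z$ there are an index $l$ and an interval of values $y\in[1,2]$, of length $c$, on which the left side is at least $c\|z\|_\sigma$.}

{\em Proof}. Choose an integer $d$ with $d+1>q_l\nu_k$ for all $l$. By Taylor's formula,
$$
 s_l\la v'(\psi_l+s_ly),z\ra=\sum_{i=1}^d s_l^i\la v^{(i)}(\psi_l),z\ra\frac{y^{i-1}}{(i-1)!}
 +O(s_l^{d+1}|y|^d\|z\|).
$$
The remainder is $o(1)|y|^d\|z\|_\sigma$, because $\|z\|\le C\sigma^{-\nu_k}\|z\|_\sigma$. Each $v^{(i)}(\psi_l)$ is a combination of those $\lambda_j$ with $\nu_j\le i/q_l$, so all coefficients of the polynomial are $O(\|z\|_\sigma)$. For some $l$, one of them has absolute value at least $\|z\|_\sigma/d!$. Norms on polynomials of degree less than $d$ are equivalent. Hence that polynomial reaches $c\|z\|_\sigma$ in absolute value on $[1,2]$, while its derivative there is $O(\|z\|_\sigma)$. Both claims follow. \hfill$\Box$
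\medskip

We also use Blaschke's rolling property. If $r(\Theta)=\min\rho(\cdot;\Theta)$, then $h-r(\Theta)$ is again a support function. Thus the disc of radius $r(\Theta)$ tangent to $\Gamma_\Theta$ from the inside at any point is enclosed by the curve. In particular, $e(\psi_l)$ is at distance $r$ from $\Gamma_{\Theta_0}$. Also, $\gamma$ is the unique point of $\Gamma_\Theta$ nearest to $\gamma+\xi u$ whenever $\xi>-r(\Theta)$.

\section{Lower bounds}
\label{secL}

Let $\varphi$ have density $\mu$, and let $\xi\sim{\cal N}(0,\sigma^2)$ be independent of it. For $\Theta=\Theta_0+z$, denote by $Q_\Theta$ and $\tilde Q_\Theta$ the laws of
$$
 \gamma(\varphi;\Theta)+\xi u(\varphi)\qquad\text{and}\qquad
 \gamma(\varphi)+\big(\la v(\varphi),z\ra+\xi\big)u(\varphi),
$$
respectively. The second point is a fixed function of the pair $(\varphi,\la v(\varphi),z\ra+\xi)$, which is one observation in an ordinary linear regression. The next lemma bounds the additional information in the radial model. We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.
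\medskip

\noindent{\bf Lemma 2}. {\em Let $\sigma$ be small and $\|z\|\le\sigma$. For a nondegenerate family,
$$
 H^2(Q_\Theta,\tilde Q_\Theta)\le C\big(\|z\|^2+p\,\|z\|_\sigma^{1/2}\big).
$$
For circles, $H^2(Q_\Theta,\tilde Q_\Theta)\le C(\|z\|^2+p\|z\|/\sigma)$, and $Q_\Theta=\tilde Q_\Theta$ if $z$ lies on the $R$-axis.}
\medskip

The proof is in the Appendix. Recall that the total variation distance between $n$-fold products is at most $\sqrt n\,H$.
\medskip

\noindent{\em Lower bounds in part {\rm(a)}}. The regression representation gives $H^2(\tilde Q_\Theta,Q_{\Theta_0})\le C\|z\|^2/\sigma^2$. In Theorem~2, define $z$ by $\la\lambda_i,z\ra=0$ for $i\ne j$ and
$$
 \la\lambda_j,z\ra=t:=c_0\min\{\sigma n^{-1/2},\ \sigma^{-\nu_j}(np)^{-2}\}.
$$
In Theorem~1, take $z=t\lambda$ with $t=c_0\min\{\sigma n^{-1/2},\sigma/(np)\}$. In both cases $|\la\lambda,z\ra|\ge ct$. For small $c_0$, Lemma~2 puts $Q_\Theta^n$ and $Q_{\Theta_0}^n$ within total variation distance $1/2$. Under one of these laws, any given estimate errs by at least $|\la\lambda,z\ra|/2$ with probability at least $1/4$. The random design is admissible with probability $1-o(1)$, so $\cR(\lambda)\ge cnt^2/\sigma^2$. Now apply (\ref{ident}).
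\medskip

\noindent{\em Lower bounds in part {\rm(b)}}. Let $V$ be the subspace in question ($V=\IR^3$ for circles with $n\ll N$), with basis matrix $Z$. Consider $z=\sigma n^{-1/2}Z\zeta$, where $\zeta$ ranges over a fixed cube $[-K,K]^{\dim V}$. By Lemma~2, $nH^2(Q_\Theta,\tilde Q_\Theta)$ is at most $C\sigma^2+C(n/N_j)^{3/4}$ in Theorem~2. In Theorem~1 it is at most $C\sigma^2+C(n/N)^{1/2}$, and it vanishes when $V$ is the $R$-axis. In each case it tends to zero uniformly on the cube.

We may clip an estimate of $\la\lambda,Z\zeta\ra$ to the range of this function, which makes the loss bounded. Passing to random designs, and then from $Q_\Theta^n$ to $\tilde Q_\Theta^n$, therefore increases its maximal risk by at most $o(1)$.

We use the van Trees inequality \cite{GL95} in the following form. In a regular model with Fisher information $J(\zeta)$ and prior density $\prod K^{-1}\cos^2(\pi\zeta_i/2K)$, the Bayes mean squared error for $\la w,\zeta\ra$ is at least $w^T(EJ+\pi^2K^{-2}I)^{-1}w$. Our regression has $J=Z^TMZ$. Taking $w=Z^T\lambda$ and letting $K\to\infty$ gives $\liminf\cR(\lambda)\ge{\cal K}_V(\lambda)$. \hfill$\Box$
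\medskip

\noindent{\bf Remark}. In the Cartesian model, $\liminf\cR(\lambda)\ge\lambda^TM^{-1}\lambda$ with no restriction on the growth of $n$. To see this, take the angles at the quantiles of $\mu$. As $\Theta$ varies over the cube above, with $V=\IR^k$, move each true point along its original normal so that it stays on $\Gamma_\Theta$. The angles change by $O(\sigma n^{-1/2})$, so the design stays admissible. Moreover $\partial\bar\bx_i/\partial\Theta=u(\varphi_i)v(\varphi_i)^T+o(1)$. Thus $J\to M$, and the van Trees inequality applies. In particular, knowing $U$ and $\mu$ is not by itself enough to beat the KCR bound.

\section{Fits that attain the bounds}
\label{secU}

We combine two estimates. One uses the observations close to the curve, and the other those close to the evolute.
\medskip

\noindent{\bf Lemma 3}. {\em There is an estimate $\hat\Theta_1$ such that, uniformly over $U$ and admissible designs, $E\|\hat\Theta_1-\Theta\|^2\le C\sigma^2/n$ if $np^2\le1$, and}
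$$
 n\sigma^{-2}E(\hat\Theta_1-\Theta)(\hat\Theta_1-\Theta)^T\to M^{-1}
 \qquad\text{\em if } np^2\to0.
$$

{\em Proof}. We use a truncated orthogonal least squares fit. Let $\Psi$ be smooth and even, equal to $t^2/2$ for $|t|\le r/4$ and constant for $|t|\ge r/2$. Let $d(\bx;\Theta)$ be the signed distance to $\Gamma_\Theta$. By the rolling property, $\Psi(d(\bx;\Theta))$ is smooth with bounded derivatives for $\Theta$ near $\Theta_0$. Let $\hat\Theta_1$ minimize ${\cal F}=\sum\Psi(d(\bx_i;\cdot))$ over the ball of radius $2\sigma$ about $\Theta_0$.

At the true $\Theta$ the gradient of $\cal F$ is $Y=Y_1+Y_2$, where
$$
 Y_1=-\sum\Psi'(\xi_i)v(\varphi_i;\Theta),\qquad
 \|Y_2\|\le C\,\#\{i:\xi_i\le-r(\Theta)\}.
$$
The vector $Y_1$ has mean zero, covariance $n\sigma^2(M+o(1))$, and $E\|Y_1\|^4\le Cn^2\sigma^4$. Let $p_1$ be the probability that $\xi_i\le-r(\Theta)$. If $n\ge\sigma^{-4}$, then $r(\Theta)\ge r-C\sigma^2$, so $p_1\le C\sigma p$. If $n<\sigma^{-4}$, we use $p_1\le e^{-c/\sigma^2}$. In both cases
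\begin{equation}
 E\|Y_2\|^2\le C(n^2p_1^2+np_1)\le n\sigma^2\big(Cnp^2+o(1)\big).
 \label{Y2}
\end{equation}

The event $\sum|\xi_i|>2n\sigma$ has probability at most $e^{-cn}$ and contributes $o(\sigma^2/n)$ to the risk. Off this event the Hessian of $\cal F$ is $n(M+o(1))$ throughout the ball, since its $i$th term is $v(\varphi_i)v(\varphi_i)^T+O(\sigma+|\xi_i|)$. By strong convexity $\|\hat\Theta_1-\Theta\|\le C\|Y\|/n$, which gives the first claim.

If also $\|Y\|\le cn\sigma$, the minimum is interior and $\hat\Theta_1-\Theta=-(M+o(1))^{-1}Y/n$. The event $\|Y\|>cn\sigma$ contributes at most $Cn^{-2}(E\|Y_2\|^2+(n\sigma)^{-2}E\|Y_1\|^4)$. The second claim now follows from (\ref{Y2}). \hfill$\Box$
\medskip

The second estimate counts points in thin neighborhoods of evolutes. These sets are constructed in the Appendix.
\medskip

\noindent{\bf Lemma 4}. {\em Let $np\ge1$. Fix a sufficiently small $\omega>0$, and let $\sigma$ be small. For all $\Theta_1,\Theta_2\in U$ with $\delta=\|\Theta_1-\Theta_2\|_\sigma>0$ there is a Borel set $S(\Theta_1,\Theta_2)\subset\IR^2$ with the following property. For every $\Theta\in U$ and every admissible design, the expected number of observations in this set is
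\begin{itemize}
\item[{\rm(i)}] at least $c\,\omega\,np\,\delta^{1/m}$ if $\|\Theta-\Theta_1\|_\sigma\le\omega^m\delta$;
\item[{\rm(ii)}] at most $C\omega^2np\,\delta^{1/m}$ if $\|\Theta-\Theta_2\|_\sigma\le\omega^m\delta$.
\end{itemize}
Here $c$ and $C$ do not depend on $\omega$.}
\medskip

\noindent{\bf Lemma 5}. {\em If $np\ge1$, there is an estimate $\hat\Theta_2$ such that $E\|\hat\Theta_2-\Theta\|_\sigma^2\le C(np)^{-2m}$, uniformly over $U$ and admissible designs.}

{\em Proof}. We build the estimate from tests, following Le~Cam \cite{LC73} and Birg\'e \cite{Bi83}. Distances are measured in $\|\cdot\|_\sigma$; for circles we identify parameters with the same center. Fix $\omega$ so that the bound in (ii) is at most one eighth of the bound in (i). Say that $\Theta_1$ {\em beats} $\Theta_2$ if $S(\Theta_1,\Theta_2)$ contains more observations than $S(\Theta_2,\Theta_1)$. Both counts are sums of independent indicators. Compare each with half of the bound in (i). Chernoff's inequality gives
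\begin{equation}
 {\rm Prob}(\Theta_1\text{ does not beat }\Theta_2)\le2e^{-cnp\delta^{1/m}}
 \quad\text{if }\|\Theta-\Theta_1\|_\sigma\le\omega^m\delta.
 \label{test}
\end{equation}

Let $\delta_i=2^{-i}\,{\rm diam}\,U$, and fix maximal $(\omega^m\delta_i/4)$-separated sets $U_i\subset U$. Start from $T_0=\Theta_0$. Given $T_i$, call the points of $U_i$ within $2\delta_i$ of $T_i$ candidates. Let $T_{i+1}$ be the first candidate, in a fixed ordering, that beats all candidates at distance at least $\delta_i/4$ from it. If there is none, let $T_{i+1}=T_i$. The sequence converges to a point $\hat\Theta_2$ within $4\delta_i$ of $T_i$.

Let $\Theta_i^*\in U_i$ be nearest to $\Theta$. Let $E_i$ be the event that $\Theta_i^*$ beats all points of $U_i$ whose distance from it lies in $[\delta_i/4,4\delta_i]$. By a volume comparison there are at most $C$ such points. Hence, by (\ref{test}), $E_i$ fails with probability at most $C\exp(-cnp\delta_i^{1/m})$.

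Suppose that $E_i$ occurs and $\|T_i-\Theta\|_\sigma\le\delta_i$. Then $\Theta_i^*$ qualifies as $T_{i+1}$, and no point at distance $\delta_i/4$ or more from it does. So $\|T_{i+1}-\Theta\|_\sigma\le\delta_{i+1}$. Thus the error of $\hat\Theta_2$ is at most $5\delta_i$ if $E_i$ is the first event to fail, and is zero if none fails. Consequently
$$
 E\|\hat\Theta_2-\Theta\|_\sigma^2\le C\sum_i\delta_i^2\exp(-cnp\delta_i^{1/m})\le C(np)^{-2m}.
$$
This proves the lemma. \hfill$\Box$
\medskip

\noindent{\em Upper bounds in Theorem 2}. Note that $p^{-1}\ll N_1\le N_k\ll p^{-2}$. For (a), use $\hat\Theta_1$ if $n\le N_j$. Otherwise use $\hat\Theta_2$, the inequality $|\la\lambda,z\ra|\le C\sigma^{-\nu_j}\|z\|_\sigma$, and (\ref{ident}).

For $j=1$, the upper bound in (b) is Lemma~3. For $j>1$, let $\Pi=Z(Z^TMZ)^{-1}Z^TM$ be the $M$-orthogonal projection onto $V_j$, and put
$$
 \hat\Theta=\Pi\hat\Theta_1+(I-\Pi)\hat\Theta_2.
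$$
Since $I-\Pi$ vanishes on $V_j$, we have $\|(I-\Pi)z\|\le C\sigma^{-\nu_{j-1}}\|z\|_\sigma$. The normalized mean squared error of the second term is therefore $O((N_{j-1}/n)^3)=o(1)$. By Lemma~3, the normalized risk of $\la\lambda,\hat\Theta\ra$ tends to $\lambda^T\Pi M^{-1}\Pi^T\lambda={\cal K}_{V_j}(\lambda)$. \hfill$\Box$
\medskip

\noindent{\em Upper bounds in Theorem 1}. Here $N=p^{-2}$. Lemmas~3 and~5 give (a) and the first half of (b). If $n\gg N$, the estimated center has mean squared error $o(\sigma^2/n)$. Since $M_{33}=1$, it remains to estimate $R$ with mean squared error $(1+o(1))\sigma^2/n$.

Let $T$ be the root mean square distance from the data to the estimated center, and put $\hat R=\max\{T^2-\sigma^2,r^2/4\}^{1/2}$. This is a uniformly Lipschitz function of the center used, so we may replace that center by the true one. Then $T^2-\sigma^2=R^2+W$, where $W=n^{-1}\sum(2R\xi_i+\xi_i^2-\sigma^2)$, and $\hat R=R+W/(2R)+O(W^2)$. The claim follows from $EW^2=(4R^2\sigma^2+2\sigma^4)/n$ and $EW^4\le C\sigma^4/n^2$. \hfill$\Box$

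\section{Ellipse fit}
\label{secE}

Consider ellipses with center $(a,b)$, tilt $\alpha$, major semiaxis $A$ and eccentricity $\epsilon\in(0,1)$:
$$
 h=a\cos\varphi+b\sin\varphi+A\sqrt{1-\epsilon^2\sin^2(\varphi-\alpha)}.
$$
Choose the axes so that $\alpha=0$ at $\Theta_0$. The width is not constant. The minimum $r=A(1-\epsilon^2)$ of $\rho$ is attained at $0$ and $\pi$. At these angles the last term of $h$ has second derivative $-A\epsilon^2$ and fourth derivative $4A\epsilon^2-3A\epsilon^4$. Hence $\rho''=3A\epsilon^2(1-\epsilon^2)>0$ there, and $q_l=1$.

Viewed as linear forms, the vectors of weight one are $\pm db+A\epsilon^2d\alpha$. Those of weight two are $\mp da-d(A\epsilon^2)$. The vectors of weight three involve only $db$ and $d\alpha$, and weight four adds $d(A\epsilon^4)$. These forms span $\IR^5$. Thus the nondegeneracy assumption holds, and $(\nu_1,\ldots,\nu_5)=(1,1,2,2,4)$.

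\begin{center}
\begin{tabular}{||l|c|c||}
\hline\hline
Parameters & Weight & Critical sample size\\ \hline\hline
$b,\ \alpha$ & 1 & \rule{0pt}{14pt}$\sigma^{-4/3}\,e^{2r^2/(3\sigma^2)}$\\ \hline
$a,\ A\epsilon^2$ & 2 & \rule{0pt}{14pt}$\sigma^{-2}\,e^{2r^2/(3\sigma^2)}$\\ \hline
$A$ & 4 & \rule{0pt}{14pt}$\sigma^{-10/3}\,e^{2r^2/(3\sigma^2)}$\\ \hline\hline
\end{tabular}
\medskip

Table 1. The three stages in which the KCR bound fails for ellipses.
\end{center}

Well past the first critical size, the line of the major axis is effectively known. Well past the second, so are the two cusps of the evolute on that line, which lie at distance $A\epsilon^2$ from the center. The risk is then the KCR bound for the one-parameter family of ellipses with these cusps. Past the third, the mean squared error of every parameter decays like $n^{-4}$.

These sample sizes are huge for small noise. For a circle, $N\approx7\times10^4$ at $\sigma/R=0.3$, the largest noise level tabulated in \cite{CL04}, but $N=e^{100}$ at $\sigma/R=0.1$. We have not determined the limit of $\cR(\lambda)$ when $n$ is a fixed multiple of a critical size.

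\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma 2}. The assertion about the $R$-axis is immediate from the definitions. Let $\delta=\|z\|>0$ and $\Delta=h(\cdot;\Theta)-h$. Then $\Delta=\la v,z\ra+O(\delta^2)$ in the $C^4$ norm. For $0\le\tau\le1$, let $\rho_\tau,e_\tau$ correspond to the support function $h+\tau\Delta$. Put
$$
 X_\tau(\varphi,t)=e_\tau(\varphi)+tu(\varphi),\qquad t\in\IR.
$$
Denote the density of ${\cal N}(0,\sigma^2)$ by $g_\sigma$. Then $Q_\Theta$ is the image under $X_1$ of the density $f$, and $\tilde Q_\Theta$ is the image under $X_0$ of the density $\tilde f$, where
$$
 f=\mu(\varphi)g_\sigma(t-\rho_1(\varphi)),\qquad
 \tilde f=\mu(\varphi)g_\sigma(\tilde\xi),\qquad
 \tilde\xi=t-\rho(\varphi)-\la v(\varphi),z\ra.
$$

{\em Step 1: matching the normals through a point}. On $\{t\ne0\}$ consider the system
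\begin{equation}
 \frac{d\varphi}{d\tau}=-\frac{\Delta'}t,\qquad
 \frac{dt}{d\tau}=\Delta''-\frac{\rho_\tau'\Delta'}t.
 \label{flow}
\end{equation}
By (\ref{evol}), $X_\tau(\varphi,t)$ is constant along its solutions, and $\frac d{d\tau}(t-\rho_\tau(\varphi))=-\Delta(\varphi)$. The flow preserves $|t|\,d\varphi\,dt$, because $t$ times the vector field has zero divergence.

Let $\beta=|\rho'\Delta'|$. Both $\beta$ and its Lipschitz constant are $O(\delta)$. For a large constant $\Lambda$, put
$$
 \theta(\varphi)=\Lambda\big(\beta(\varphi)^{1/2}+\delta^{2/3}\big),\qquad
 \varepsilon=\frac\delta{|t|}+\frac{\beta(\varphi)}{t^2}+\frac{\delta^2}{|t|^3}.
$$
For circles, where $\rho_\tau'=0$, put instead $\theta=\Lambda\delta$ and $\varepsilon=\delta/|t|$. On the set $G=\{|t|\ge\theta(\varphi)\}$ we have
\begin{equation}
 \varepsilon\le\frac{3\theta}{\Lambda|t|}\le\frac3\Lambda.
 \label{eps}
\end{equation}

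Start a solution at $(\varphi,t)\in G$. While its second coordinate exceeds $|t|/2$ in absolute value, the first stays within $C\delta/|t|$ of $\varphi$. During that time $|\rho_\tau'\Delta'|\le\beta(\varphi)+C\delta^2+C\delta^2/|t|$, so the second coordinate moves at speed at most $C\varepsilon|t|$. These constants do not depend on $\Lambda$. For large $\Lambda$, the solution therefore exists up to $\tau=1$. It ends at a point $\Phi(\varphi,t)=(\varphi^*,t^*)$ with
\begin{equation}
 |\varphi^*-\varphi|\le C\delta/|t|,\qquad |t^*/t-1|\le C\varepsilon\le1/4.
 \label{move}
\end{equation}
The map $\Phi$ is injective, has Jacobian $|t/t^*|$, and satisfies $X_1\circ\Phi=X_0$.

The same estimates hold backwards in time. Suppose that $|t^*|\ge4\theta(\varphi^*)$. The backward solution from $(\varphi^*,t^*)$ ends at a point with $|t|\ge3\theta(\varphi^*)$. Also $\theta(\varphi)\le2\theta(\varphi^*)$. This is trivial for circles, and otherwise follows from $|\beta(\varphi)-\beta(\varphi^*)|\le C\delta^2/|t^*|\le\delta^{4/3}$. Hence $\Phi(G)\supset\{|t|\ge4\theta\}$.

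Put $f^*=(f\circ\Phi)|t/t^*|$ on $G$. The quantity $H^2$ is subadditive on pairs of finite measures and does not increase under mappings. Therefore
\begin{equation}
 H^2(Q_\Theta,\tilde Q_\Theta)\le\int_G\Big(\sqrt{f^*}-\sqrt{\tilde f}\Big)^2
 +\int_{|t|<4\theta}(f+\tilde f).
 \label{split}
\end{equation}
Let $\xi^*=t^*-\rho_1(\varphi^*)$. Integrating $-\Delta$ along the solution and using (\ref{move}), we get
\begin{equation}
 \xi^*-\tilde\xi=O(\delta^2+\delta^2/|t|),\qquad
 \log\frac{f^*}{\tilde f}=O(\varepsilon)-\frac{(\xi^*)^2-\tilde\xi^2}{2\sigma^2}.
 \label{ratio}
\end{equation}

{\em Step 2: points far from the evolute}. If $|t|\ge r/2$, then $\varepsilon\le C\delta$. Since $\delta\le\sigma$, (\ref{ratio}) gives $|(f^*/\tilde f)^{1/2}-1|\le C\delta e^{|\tilde\xi|/\sigma}$. This region contributes $O(\delta^2)$ to (\ref{split}).

The rest of (\ref{split}) is at most twice the integral of $f+\tilde f$ over $\{|t|\le3r/4\}$. That integral is at most $e^{-c/\sigma^2}$. This proves the lemma when $\delta$ exceeds a fixed power of $\sigma$. So we may assume that $\delta\le\sigma^{6+3\nu_k}$, or $\delta\le\sigma^6$ for circles.

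Then $4\theta\le\sigma^2$. By (\ref{ratio}), the first integrand in (\ref{split}) is at most $C\varepsilon^2\tilde f$ for $|t|\le r/2$. On $\sigma^2\le|t|\le r/2$ we have $\varepsilon\le C\delta\sigma^{-4}$. That region contributes at most $C\delta^2\sigma^{-8}e^{-c/\sigma^2}=O(\delta^2)$.

{\em Step 3: points near the evolute}. For $|t|\le\sigma^2$, both $f$ and $\tilde f$ are at most $C\sigma^{-1}e^{-\rho^2/(2\sigma^2)}$. By (\ref{eps}), $\int_{|t|\ge\theta}\varepsilon^2dt\le C\theta$. Thus the remaining part of (\ref{split}) is at most
\begin{equation}
 C\,\frac p\sigma\int\theta(\varphi)\,e^{-r(\rho(\varphi)-r)/\sigma^2}\,d\varphi.
 \label{last}
\end{equation}
For circles this is $O(p\delta/\sigma)$, as required.

For a nondegenerate family, write $\varphi=\psi_l+s_ly$, with $\psi_l$ the nearest minimum point of $\rho$. Then $\rho-r\ge c\sigma^2y^{2q_l}$ and $|\rho'|\le C\sigma^2s_l^{-1}|y|^{2q_l-1}$. By Lemma~1,
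$$
 \theta\le C\sigma s_l^{-1}(1+|y|)^C\|z\|_\sigma^{1/2}+C\delta^{2/3}.
$$
Since $d\varphi=s_l\,dy$, the expression (\ref{last}) is at most $Cp\|z\|_\sigma^{1/2}+Cp\sigma^{-1}\delta^{2/3}$. Finally, our bound on $\delta$ gives $\sigma^{-1}\delta^{2/3}\le(\sigma^{\nu_k}\delta)^{1/2}\le C\|z\|_\sigma^{1/2}$. \hfill$\Box$
\bigskip

\noindent{\bf Proof of Lemma 4}. Since $np\ge1$, both the radius of $U$ and $\delta$ are {\em negligible}, that is, smaller than any fixed power of $\sigma$. An observation with angle $\varphi$ lies on the normal line
$$
 L=\{\bx:\ \la\bx,u'(\varphi)\ra=h'(\varphi;\Theta)\}.
$$
Its density on $L$ is $g_\sigma(\|\bx-\gamma(\varphi;\Theta)\|)$.

{\em Circles}. The centers of $\Theta_1$ and $\Theta_2$ are $\sigma\delta$ apart. Let $S$ be the disc of radius $2\omega\sigma\delta$ about the first. The density on $S\cap L$ is $\asymp p/\sigma$. In case (i), every normal cuts a chord of length at least $2\omega\sigma\delta$ from $S$. In case (ii), only normals with angles in two intervals of length $O(\omega)$ meet $S$. There are at most $C\omega n$ of them, and each chord has length at most $4\omega\sigma\delta$. This proves both claims.

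{\em Nondegenerate families: choice of $S$}. For $\Theta,\Theta^\circ\in U$ we have
$$
 h'(\cdot;\Theta)-h'(\cdot;\Theta^\circ)=\la v',\Theta-\Theta^\circ\ra+o(\|\Theta-\Theta^\circ\|_\sigma).
$$
Apply Lemma~1 to $\Theta_1-\Theta_2$. It gives an index $l$ and an interval $I=[\psi_0-3\ell,\psi_0+3\ell]$ inside $[\psi_l+s,\psi_l+2s]$, where $s=s_l$ and $\ell\asymp s$. For $\psi\in I$ and $\Theta,\Theta^\circ\in U$,
\begin{align}
 |h'(\psi;\Theta_1)-h'(\psi;\Theta_2)|&\ge c_1\delta/s,\label{s1}\\
 |h'(\psi;\Theta)-h'(\psi;\Theta^\circ)|&\le C_1\|\Theta-\Theta^\circ\|_\sigma/s,\label{s2}\\
 |h'(\psi;\Theta)+h'(\psi+\pi;\Theta^\circ)|&\ge c_1\delta/s.\label{s3}
\end{align}
The first two bounds come from Lemma~1. For the third, the derivative of the width vanishes at $\psi_l$ to finite order, if at all. So the left side of (\ref{s3}) exceeds a power of $\sigma$, while the right side is negligible. On $I$ we also have $|\rho'(\cdot;\Theta_1)|\asymp\kappa:=\sigma^2/s$ and $\rho(\cdot;\Theta)\le r+C\sigma^2$.

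Put $\eta=2C_1\omega^2\delta/s$. Let $S$ be the closed $\eta$-neighborhood of the arc $\{e(\psi;\Theta_1):|\psi-\psi_0|\le2\ell\}$. This set lies within $C\sigma^2$ of $e(\psi_l)$, hence at distance at least $r-C\sigma^2$ from $\Gamma_\Theta$. So the density on $S\cap L$ is at most $Cp/\sigma$ for every normal $L$.

The signed distance from $e(\psi;\Theta_1)$ to $L$ is
$$
 D(\psi)=\la e(\psi;\Theta_1),u'(\varphi)\ra-h'(\varphi;\Theta),
$$
and $D'(\psi)=-\rho'(\psi;\Theta_1)\sin(\psi-\varphi)$.

{\em Claim {\rm(i)}}. At least $cns$ design angles satisfy $|\varphi-\psi_0|\le\ell$. For these, $|D(\varphi)|\le\eta/2$ by (\ref{s2}). Hence $|D(\psi)|\le\eta$ for $|\psi-\varphi|\le c\sqrt{\eta/\kappa}$, a negligible range. The projections onto $L$ of the corresponding points $e(\psi;\Theta_1)$ belong to $S$. They fill a segment of length at least $c\sqrt{\kappa\eta}\ge c\,\omega\sigma\sqrt\delta/s$. This segment is within $r+C\sigma^2$ of $\gamma(\varphi;\Theta)$, so the density on it is at least $cp/\sigma$. The product of the number of angles, the length and the density is at least $c\,\omega np\sqrt\delta$.

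{\em Claim {\rm(ii)}}. Let $B=\{\psi:|\psi-\psi_0|\le2\ell,\ |D(\psi)|\le\eta\}$. The set $S\cap L$ lies in the $\eta$-neighborhood of $e(B;\Theta_1)$. Since $D'$ has at most one zero in $I$, the set $B$ consists of at most two intervals. Therefore, if $B$ is not empty,
\begin{equation}
 {\rm length}(S\cap L)\le C\eta+C\kappa\eta\big/\min_B|D'|.
 \label{len}
\end{equation}

Suppose first that $I$ contains an angle $\psi^*\equiv\varphi\pmod\pi$. This happens for at most $Cns$ design angles. If $\psi^*=\varphi$, then $D(\psi^*)=h'(\psi^*;\Theta_1)-h'(\psi^*;\Theta)$. Otherwise $D(\psi^*)=-h'(\psi^*;\Theta_1)-h'(\psi^*+\pi;\Theta)$. In either case (\ref{s1})--(\ref{s3}) give $|D(\psi^*)|\ge(c_1-C_1\omega^2)\delta/s$. For small $\omega$ and $\psi\in B$ it follows that
$$
 c_1\delta/(2s)\le|D(\psi)-D(\psi^*)|\le C\kappa|\psi-\psi^*|^2.
$$
Thus $|D'(\psi)|\ge c\kappa|\psi-\psi^*|\ge c\sigma\sqrt\delta/s$, and (\ref{len}) is at most $C\omega^2\sigma\sqrt\delta/s$.

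For all other design angles, $|D'|\ge c\kappa s$ on $B$. Then (\ref{len}) is at most $C\omega^2\delta/s^2\le\omega^2\sigma\sqrt\delta$, because $\delta$ is negligible. The lengths therefore sum to at most $C\omega^2n\sigma\sqrt\delta$. Multiplying by the density bound $Cp/\sigma$ proves (ii). \hfill$\Box$

\end{document}
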